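# Minimax bounds for recovering a joint Euclidean mirror from sampled responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint Euclidean mirror represents $m$ response distributions on $\mathbb R^q$ by points of $\mathbb R^c$ whose distances equal the Wasserstein 1-distances. Baum et al. (2026) estimate these points from $n$ responses per distribution, with root mean square error about $n^{-1/q}$. We study how much can be gained by pooling the samples. Assume sub-Gaussian responses, $q>c\ge2$, and a nondegenerate mirror of covering dimension at most $d$, and put $k=\min(d,c-1)$. For $k\le2$, we show that the minimax root mean square error at the observed distributions is, up to powers of $\log n$,
$$\min\{n^{-1/q},\,(mn)^{-1/(q+k)}\}+n^{-1/2}.$$
For $k\ge3$, we prove the same upper bound and a lower bound with $1+k/2$ in place of $k$. Under a certain non-Euclidean norm on the responses, the bounds match for every $k$. In particular, pooling improves the worst-case error by at most logarithmic factors throughout the range of $m$ considered by Baum et al. The lower bound uses exactly Euclidean families with independent fine structure, which cancels in their mutual distances but determines their distances to one further distribution.

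## 1 Introduction

A language model that can only be queried is described by the distribution of its responses, and each setting of its tuning parameters gives another such distribution. Baum et al. (2026) propose to summarize this family by a *joint Euclidean mirror*, a low-dimensional configuration that reproduces the distances between the distributions. They compute empirical Wasserstein 1-distances and apply classical multidimensional scaling (CMDS). With $n$ responses in $\mathbb R^q$ from each of $m$ distributions, their Theorem 1 bounds the error by a multiple of
$$m^{1/2}(\log^2 n/n)^{1/q},\tag{1}$$
provided that $m(\log^2n/n)^{1/q}\to0$. The bound is stated in the $2\to\infty$ norm and proved in the Frobenius norm.

The rate $n^{-1/q}$ is essentially unavoidable for a single Wasserstein distance, but this does not settle the question for a mirror. The $m^2$ distances are determined by $cm$ coordinates, and $mn$ responses are available. Repeating one hard pair of distributions gives a lower bound of only about $(mn)^{-1/q}$. Perturbing the $m$ distributions independently prevents pooling, but generally destroys the existence of a mirror.

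In this work, we construct independent perturbations that preserve the mirror exactly. We also give an estimator that pools samples along lines in the mirror. For sub-Gaussian responses, nondegenerate mirrors and $q>c\ge2$, the resulting bounds match up to logarithms whenever the mirror has covering dimension at most two or lies in $\mathbb R^c$ with $c\le3$. For every such $c$ and $q$, they show that (1) is optimal up to logarithms in the Frobenius norm. In the $2\to\infty$ norm, the factor $m^{1/2}$ can be removed, and only logarithmic factors can be gained after that. All results concern the mirror at the observed distributions.

Section 2 fixes the setting and reviews earlier work. Section 3 describes the construction and the estimator, and Section 4 states the results. Examples and limitations follow in Sections 5 and 6, and the proofs are in Appendix A.

## 2 Background and setup

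Fix integers $q>c\ge2$ and $d\ge1$, and let $|\cdot|$ be the Euclidean norm. For a signed measure $\mu$ of total mass zero, put
$$\|\mu\|_*=\sup\Big\{\int\phi\,d\mu:\ \phi\text{ is 1-Lipschitz}\Big\}.$$
A maximizer is called a *potential*. Kantorovich duality gives $W_1(F,F')=\|F-F'\|_*$. The ground norm on $\mathbb R^q$ is Euclidean unless stated otherwise. We also consider the *block norm* $\max(|y|,|w|)$ of $(y,w)\in\mathbb R^c\times\mathbb R^{q-c}$.

**Definition 1 (Mirror).** Let $F_1,\dots,F_m$ be distributions on $\mathbb R^q$, not necessarily distinct, and let $\Delta_{ij}=W_1(F_i,F_j)$. A mirror is a matrix $\Psi\in\mathbb R^{m\times c}$ whose rows satisfy $\sum_if_i=0$ and $|f_i-f_j|=\Delta_{ij}$.

The data consist of $n$ independent responses from each $F_i$. We use the root mean square loss
$$\ell(\hat\Psi,\Psi)=m^{-1/2}\min_{W\in\mathbb O(c)}\|\hat\Psi W-\Psi\|_F .$$
It is at most $\min_W\|\hat\Psi W-\Psi\|_{2\to\infty}$, so lower bounds for $\ell$ also apply to that loss.

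For two distributions, Niles-Weed and Rigollet (2022) prove the lower bound $(n\log n)^{-1/q}$ for estimating $W_1$, and Liang (2019) obtains a similar bound. Kato and Wang (2026) treat separated pairs. These works do not impose Euclidean constraints on a growing family. Hamm et al. (2022) and Cloninger et al. (2023) give recovery guarantees for CMDS applied to Wasserstein distances. Arias-Castro et al. (2020) prove perturbation bounds for CMDS, and Vishwanath and Arias-Castro (2025) establish its minimax optimality when the data are noisy dissimilarities. In our setting an estimator has the raw responses and may combine them freely.

## 3 Methodology

### 3.1 Families with hidden fine structure

Our distributions have a coarse part, supported on the walls of $2^c$ adjacent cubes, and a fine part inside the cubes. Changing the coarse part creates a flow of mass through the cubes, in the sense of Beckmann (1952). This flow can carry a change in the fine part at no extra cost. Any imbalance along a flow line is deposited on an inner wall, where it cancels against its reflection, as in the method of images.

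**The slices.** Write $z=(y,w)\in\mathbb R^c\times\mathbb R^{q-c}$. Let $h$ be small, with $1/h$ an even integer. Choose an even number $A\asymp h^{-(q-c)}$ of pairs $w_\alpha^\pm$ in $\{|w|\le1/10\}$ such that $|w_\alpha^+-w_\alpha^-|=h$ and all $2A$ points are at least $h$ apart. Let $\omega$ be the uniform distribution on these points.

For $\sigma\in\{-1,1\}^c$, let $\sigma y$ be the coordinatewise product and $\chi(\sigma)=\prod_i\sigma_i$. For a function $\phi$, put $\phi_{\sigma\alpha\pm}(y)=\phi(\sigma y,w_\alpha^\pm)$. The symbol $\operatorname{avg}$ denotes the average over $\sigma$, $\alpha$ and the sign $\pm$.

**The coarse part.** Let $O_i$ and $I_i$ be the uniform distributions on the parts of $[-4,4]^c$ where $|y_i|=4$ and $y_i=0$, respectively. For $u\in\mathbb R^c$, define
$$\Gamma=\frac14\sum_{i=1}^c(O_i+I_i)\otimes\omega,\qquad L_u=\frac14\sum_{i=1}^cu_i(O_i-I_i)\otimes\omega .$$
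For smooth $\phi$, the fundamental theorem of calculus gives
$$\int\phi\,dL_u=4^{-c}\operatorname{avg}\int_{[0,4]^c}\partial_u\phi_{\sigma\alpha\pm}\,dy.\tag{2}$$

**The fine part.** A *pattern* is a list $p=(p_1,\dots,p_A)$ of bounded Borel functions on $Q=[1,2]^c$, extended by zero. Define measures $B$ and $P_p$ by
$$\int\phi\,dB=4^{-c}\operatorname{avg}\int_Q\phi_{\sigma\alpha\pm},\qquad \int\phi\,dP_p=4^{-c}\operatorname{avg}\Big[\pm\chi(\sigma)\int_Qp_\alpha\,\phi_{\sigma\alpha\pm}\Big].$$

**The distributions.** Fix $z_0=(0,w_0)$ with $|w_0|=H:=100c$, and let $Z=c/2+4^{-c}$. For $u\in[-1,1]^c$ and $\|p\|_\infty\le1$, the measures
$$F_{u,p}=\frac{\Gamma+L_u+B+P_p}{Z},\qquad F_\circ=\frac{(c/2)\delta_{z_0}+B}{Z}\tag{3}$$
are probability distributions. Transport from the walls to $z_0$ avoids the support of $B$, so the fine part contributes in full to the distance from $F_\circ$.

### 3.2 Pooling along lines

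The estimator uses the classical fact that a potential for the endpoints of a $W_1$ geodesic is also a potential for any intermediate pair, taken in the same order. A potential for $(F_i,F_j)$ can therefore be learned from all distributions lying beyond $f_i$ and $f_j$ on the line through them. Since the mirror is unknown, we try all configurations on a net. We choose among them by a one-sided comparison in the manner of Goldenshluger and Lepski (2011).

> **Algorithm 1: Mirror estimation by pooling**
>
> **Input:** the samples, a bound $D$ on the distances, and a resolution $\varepsilon$.
>
> 1. Split each sample in half, with empirical measures $\hat F_i$ and $\hat F_i'$. For $S\subset[m]$, put $\hat F_S=|S|^{-1}\sum_{l\in S}\hat F_l$.
> 2. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of the ball of radius $D$ about $0$ in $\mathbb R^c$.
> 3. For $g\in\mathcal N^m$ and $i,j\in[m]$, let $S^g_{ij}$ consist of those $l$ for which $g_l$ is within $\varepsilon$ of $\{g_i+t(g_i-g_j):t\ge0\}$.
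> 4. Choose a potential $\phi^g_{ij}$ for $\hat F_{S^g_{ij}}-\hat F_{S^g_{ji}}$, by a fixed measurable rule applied to this measure. Put $\hat\Delta^g_{ij}=\int\phi^g_{ij}\,d(\hat F_i'-\hat F_j')$.
> 5. Let $\hat g$ minimize $\max_{g'}\|(\hat\Delta^{g'}-\hat\Delta^g)_+\|_F$, where the positive part is entrywise.
> 6. Symmetrize $\hat\Delta^{\hat g}$, clip its entries to $[0,D]$, and return its CMDS embedding in $\mathbb R^c$.

## 4 Theoretical results

We begin with the exact identities behind the construction.

**Proposition 1.** *Let $p$ be a pattern.*

*(a) The norm $\|P_p\|_*$ is the sum over $\alpha$ of the norms obtained by retaining only $p_\alpha$. Moreover,*
$$\|P_p\|_*\le\frac{h}{2\cdot4^cA}\sum_\alpha\|p_\alpha\|_{L^1(Q)},$$
*with equality if $\{p_\alpha>0\}$ and $\{p_\alpha<0\}$ are at least $h$ apart for each $\alpha$.*

*(b) Let $u\neq0$. If $|\int_\Sigma p_\alpha|\le|u|$ for every $\alpha$ and every segment $\Sigma\subset Q$ parallel to $u$, then $\|L_u+P_p\|_*=|u|$.*

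*(c) There are numbers $b\in[49c^2,51c^2]$ and $|\vartheta|\le1/(20c)$, independent of $p$, such that for all $u\in[-1,1]^c$,*
$$\|\Gamma+L_u-(c/2)\delta_{z_0}+P_p\|_*=b+\vartheta\sum_iu_i+\|P_p\|_* .$$

*For the block norm, these statements hold with the hypothesis of (b) replaced by $h\|p\|_\infty\le|u|$.*

*Proof.* See Section A.1.

The statistical model has constants $\gamma,D,\lambda>0$, $C_{\mathcal F}>1$ and $C_0\ge1$.

**Assumption 1.** Each $F_i$ satisfies $\int e^{\gamma|z|^2}dF_i(z)\le C_{\mathcal F}$.

**Assumption 2.** A mirror $\Psi$ exists, all $\Delta_{ij}$ are at most $D$, and $\lambda_{\min}(\Psi^\top\Psi)\ge\lambda m$.

**Assumption 3.** For $0<\varepsilon\le1$, the rows of $\Psi$ can be covered by at most $C_0\varepsilon^{-d}$ balls of radius $\varepsilon$.

The first two assumptions are the conditions on the distributions under which (1) was proved. The third holds for a Lipschitz mirror on a bounded parameter set in $\mathbb R^d$. It imposes no restriction when $d\ge c$ and $C_0$ is large.

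Let $\mathcal M$ be the class of families satisfying Assumptions 1–3, and define
$$\mathcal R_{m,n}=\inf_{\hat\Psi}\sup_{\mathcal M}\mathbb E\,\ell(\hat\Psi,\Psi),\qquad k=\min(d,c-1),\qquad \rho_t=\min\{n^{-1/q},(mn)^{-1/(q+t)}\}.$$
Note that $\rho_t=n^{-1/q}$ exactly when $m\le n^{t/q}$. Constants $C$ may change from line to line, and depend only on $c,d,q$, the ground norm and the constants of the model.

**Theorem 1 (Lower bound).** *Let $q>c\ge2$. Put $\kappa=\min(k,1+k/2)$ for the Euclidean ground norm, and $\kappa=k$ for the block norm. Suppose that $\lambda$ is small enough in terms of the other constants. Then, for all sufficiently large $n$ and all $m\ge2^c$,*
$$\mathcal R_{m,n}\ge\frac1C\left\{\frac{\rho_\kappa}{(\log n)^{6c+2}}+\frac1{\sqrt n}\right\}.$$

*Proof.* See Section A.2.

The first term is obtained from only two candidate mirrors, so it remains valid when the mirror is known up to a single bit.

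**Theorem 2 (Upper bound).** *Let $q>c\ge2$ and $n\ge2$. For any ground norm on $\mathbb R^q$ and any $m$, Algorithm 1 with $\varepsilon=\max(\rho_k,n^{-1/2})$ satisfies*
$$\sup_{\mathcal M}\mathbb E\,\ell(\hat\Psi,\Psi)\le C\left\{\rho_k+\sqrt{\frac{\log n}{n}}\right\}.$$

*Proof.* See Section A.3.

Thus $\mathcal R_{m,n}$ is $\rho_k+n^{-1/2}$ up to powers of $\log n$, for the Euclidean norm when $k\le2$ and for the block norm for every $k$. Since $\kappa\ge1$, the next statement covers the growth condition under which (1) was proved.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $2^c\le m\le n^{\kappa/q}$. Then CMDS applied to the empirical Wasserstein distances satisfies*
$$\min_W\|\hat\Psi W-\Psi\|_{2\to\infty}=O_{\mathbb P}(n^{-1/q})$$
*uniformly over $\mathcal M$. Conversely, every estimator has $\ell(\hat\Psi,\Psi)\ge C^{-1}n^{-1/q}(\log n)^{-6c-2}$ with probability at least $1/3$ for some family in $\mathcal M$.*

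*Proof.* See Section A.4.

## 5 Illustrative examples

We ignore logarithmic factors in this section.

**Planar mirrors.** For $c=2$ we have $k=1$, whatever the number of tuning parameters. There are three regimes.

| Number of distributions | Minimax error |
|---|---|
| $m\le n^{1/q}$ | $n^{-1/q}$ |
| $n^{1/q}\le m\le n^{(q-1)/2}$ | $(mn)^{-1/(q+1)}$ |
| $m\ge n^{(q-1)/2}$ | $n^{-1/2}$ |

The growth condition of Baum et al. therefore ends where pooling starts to help.

**Two tuning parameters.** The language model experiment of Baum et al. has $d=2$, and its scree plot suggests $c=5$. For these dimensions $k=2$, so the minimax error is $\min\{n^{-1/q},(mn)^{-1/(q+2)}\}+n^{-1/2}$. This is a worst-case rate for the model and does not describe that particular dataset.

## 6 Discussion

Exact Euclidean realizability constrains the distances much more than it constrains the distributions. A polynomially large family can carry independent fine structure, and this limits the benefit of pooling.

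For the Euclidean ground norm and $k\ge3$, a gap remains between the exponents $1/(q+k)$ and $1/(q+1+k/2)$. The block norm example shows that an improved upper exponent would have to use a specific property of the norm. Our hard families do not come from designs that densely fill a convex parameter set, as assumed in Theorems 2 and 3 of Baum et al., and we make no claim about optimal rates under that assumption. Finally, Algorithm 1 takes time exponential in $m$, and serves only to establish the statistical limit.

## Appendix A: Proofs of theoretical results

### A.1 Proof of Proposition 1

A 1-Lipschitz function on a subset of $\mathbb R^q$ extends to the whole space. By mollification, upper bounds on $\|\cdot\|_*$ need only be checked on smooth functions.

**(a)** Let $\phi^\alpha$ be a potential for the part of $P_p$ coming from $p_\alpha$. Define
$$\psi(y,w_\alpha^\pm)=\pm\tfrac12\{\phi^\alpha(y,w_\alpha^+)-\phi^\alpha(y,w_\alpha^-)\}.$$
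This function is 1-Lipschitz on each slice and bounded by $h/2$. Since the slices are at least $h$ apart, it is 1-Lipschitz on their union. By antisymmetry it is a potential for every part simultaneously. This proves additivity, and the bound $|\psi|\le h/2$ proves the inequality. Under the separation condition, $h/2$ times the sign of $dP_p/dB$ is 1-Lipschitz on the set where this density is nonzero, and it gives equality.

**(b)** The test function $\sum_iu_i|y_i|/|u|$ gives $\|L_u+P_p\|_*\ge|u|$.

For the reverse inequality, choose $v=\pm u/|u|$ so that a coordinate of largest modulus is positive. For $y\in Q$, the ray $y-tv$ meets a coordinate hyperplane by time $2/|v|_\infty$, and stays in $[0,4]^c$ until then. Put $J_\alpha(y)=\int_0^\infty p_\alpha(y+tv)\,dt$, so that $|J_\alpha|\le|u|$. If $\Phi$ is smooth and vanishes on the coordinate hyperplanes, integration along these rays and Fubini's theorem give
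$$\int_Qp_\alpha\Phi=\int_{[0,4]^c}J_\alpha\,\partial_v\Phi .$$
This applies to $\Phi=\sum_\sigma\chi(\sigma)\phi_{\sigma\alpha\pm}$, which is odd in each coordinate. Together with (2), we obtain for smooth 1-Lipschitz $\phi$
$$\int\phi\,d(L_u+P_p)=4^{-c}\operatorname{avg}\int_{[0,4]^c}\{\langle u,v\rangle\pm\chi(\sigma)J_\alpha\}\,\partial_v\phi_{\sigma\alpha\pm}\le|u|.$$
The last step uses $\frac12(|a+t|+|a-t|)=|a|$ for $|t|\le|a|$.

For the block norm, take $v=u/|u|$, fix $\sigma$ and $\alpha$, and abbreviate $\phi_{\sigma\alpha\pm}$ to $\phi_\pm$. The points $(\sigma y,w_\alpha^\pm)$ and $(\sigma(y-hv),w_\alpha^\mp)$ are at distance $h$. Hence
$$\phi_\pm(y)-\phi_\mp(y)\le\int_0^h(1-\partial_v\phi_\mp)(y-tv)\,dt .$$
Both integrands are nonnegative, so the sum of the two integrals bounds $|\phi_+-\phi_-|$. Integrating over $Q$ and using (2),
$$\int\phi\,dP_p\le h\|p\|_\infty\Big(1-\int\phi\,dL_v\Big)\le|u|-\int\phi\,dL_u .$$

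**(c)** Let $\varrho(z)$ be the distance from $z$ to $z_0$. On $[-4,4]^c\times\{|w|\le1/10\}$, for either norm,
$$H-0.1\le\varrho\le H+0.2,\qquad|\partial_{y_i}\varrho|\le4/(H-0.1).$$
Put $b=\int\varrho\,d\Gamma$ and $\vartheta=\int\varrho\,dL_{e_i}$, which does not depend on $i$. The stated bounds follow from (2) and the fact that $\Gamma$ has mass $c/2$.

Since $\Gamma+L_u\ge0$, transporting it to $z_0$ costs $b+\vartheta\sum_iu_i$. The triangle inequality gives the upper bound in (c). For the lower bound, use the function equal to $\varrho$ on $\operatorname{supp}\Gamma\cup\{z_0\}$ and to $H-\frac12+\psi$ on $\operatorname{supp}B$, with $\psi$ from (a). Its values on $\operatorname{supp}B$ lie in $[H-0.6,H-0.4]$. That set is at distance at least $1$ from $\operatorname{supp}\Gamma$ and at least $H-0.1$ from $z_0$. The function is therefore 1-Lipschitz, and it attains the upper bound. ∎

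### A.2 Proof of Theorem 1

Steps 1–5 concern small $h$. We call a quantity *negligible* if it tends to zero faster than every power of $h$. Put
$$R=4\lceil\log(1/h)\rceil,\qquad\beta=R^{-3c},\qquad\eta=\frac{h\beta}{4\cdot8^c},\qquad\tau=\frac{\eta}{R^2}.$$
Choose $(2h)^{-c}$ cubes $Q_j\subset Q$ of side $h$, at least $h$ apart, and let $K=(2h)^{-c}A/2\asymp h^{-q}$. Suppose that $p_\alpha=\beta\sum_ja_{\alpha j}1_{Q_j}$ for half of the indices $\alpha$, and $p_\alpha=0$ for the rest. Proposition 1(a) then gives
$$\|P_p\|_*=\frac\eta K\sum_{\alpha,j}|a_{\alpha j}|.\tag{4}$$

We hide this average by matching moments, following Lepski et al. (1999) and Cai and Low (2011). Let $\mu_\theta$ be the law of $\cos(\theta+2\pi U/R)$, with $U$ uniform on $[R]$. It is centered, and its moments of order below $R$ do not depend on $\theta$. Its first absolute moment $e(\theta)$ satisfies
$$e(\pi/R)-e(0)=\frac2{R\sin(\pi/R)}-\frac2R\cot\frac\pi R=\frac2R\tan\frac{\pi}{2R}\ge\frac\pi{R^2}.\tag{5}$$
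Set $\tau_0=\eta e(0)+\tau$.

**Step 1: the two mirrors.** Let $G$ be an integer with
$$2\le G\le R^{-3c}h^{-\kappa/k}.\tag{6}$$
Let $\mathcal S\subset[-1,1]^{c-1}$ consist of the points whose first $k$ coordinates lie on the regular $G$-point grid from $-1$ to $1$, and whose other coordinates are $\pm1$. It has $M=2^{c-1-k}G^k$ points, which are at least $2/G\ge2h$ apart.

For $\nu\in\{0,1\}$, put $o_\nu=-(b+\tau_0+\nu\tau)e_c$. On $[-1,1]^c$, the function
$$u\mapsto|u-o_0|-b-\tau_0-\vartheta\sum_iu_i$$
differs from $u_c$ by at most $1/10$. It has bounded gradient, and its derivative in $u_c$ is at least $1/2$. For each $s$ it therefore has a unique zero $f_s=(s,t_s)$ in the cube, and $t_s$ is $C$-Lipschitz in $s$. Define
$$T_{s\nu}=\tau_0+|f_s-o_\nu|-|f_s-o_0|.$$
Then $T_{s0}=\tau_0$ and $T_{s1}\in[\tau_0+\tau/2,\tau_0+\tau]$.

Let $\mathcal U_s=\{f_s-f_{s'}:s'\in\mathcal S,\ s'\ne s\}$. Call a pattern *admissible* for $(s,\nu)$ if:

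1. $\|p\|_\infty\le1$;
2. $|\int_\Sigma p_\alpha|\le|u|/2$ for all $\alpha$, all $u\in\mathcal U_s$ and all segments $\Sigma\subset Q$ parallel to $u$;
3. $\|P_p\|_*=T_{s\nu}$.

For the block norm, omit condition 2. If each $p^s$ is admissible for $(s,\nu)$, Proposition 1 shows that the distributions $F_s=F_{f_s,p^s}$ satisfy
$$W_1(F_s,F_{s'})=|f_s-f_{s'}|/Z,\qquad W_1(F_s,F_\circ)=|f_s-o_\nu|/Z.\tag{7}$$
The mirror thus depends only on $\nu$.

**Step 2: removing frequencies.** For the block norm, let $\Pi$ be the identity. For the Euclidean norm, fix $s$, put $\Omega=R^5/h$, and let $\Xi$ consist of those $\xi\in\mathbb Z^c\cap[-\Omega,\Omega]^c$ for which
$$|\langle\xi,u/|u|\rangle|\ge h/|u|^2\quad\text{whenever }u\in\mathcal U_s\text{ and }|u|\le\sqrt h .$$
Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto the functions $e^{2\pi i\langle\xi,y\rangle}$, $\xi\in\Xi$. It preserves real functions, since $\Xi=-\Xi$. We claim that
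$$\|1_{Q_j}-\Pi1_{Q_j}\|_2^2\le CR^{-5}h^c.\tag{8}$$

Use $|f_s-f_{s'}|\ge|s-s'|$ and sum over dyadic $r\in[1/G,2\sqrt h]$ to obtain
$$\sum_{u\in\mathcal U_s,\,|u|\le\sqrt h}|u|^{-2}\le C\sum_r(Gr)^kr^{-2}\le CR^{1-6c}h^{-2}.$$
Indeed, the middle sum is at most $CRG^2$ for $k\le2$ and at most $CRG^kh^{k/2-1}$ for $k\ge2$, and (6) applies. This is the only step that requires $\kappa\le1+k/2$.

A slab of unit width contains at most $C\Omega^{c-1}$ lattice points of the box. The number of frequencies removed from the box is therefore at most
$$C\Omega^{c-1}\cdot h\cdot R^{1-6c}h^{-2}\le CR^{-5}h^{-c}.$$
Each contributes at most $h^{2c}$ to (8). The frequencies outside the box contribute at most $Ch^{c-1}\sum_{l>\Omega}l^{-2}\le CR^{-5}h^c$. This proves (8).

**Step 3: the main pattern.** For independent centered variables $a_{\alpha j}\in[-1,1]$, put
$$p_\alpha=\beta\sum_ja_{\alpha j}\Pi1_{Q_j},\qquad\alpha\le A/2.\tag{9}$$
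We claim that, except with negligible probability, $\|p\|_\infty\le1/2$ and, in the Euclidean case, condition 2 holds. For the block norm this is immediate.

In the Euclidean case, Bessel's inequality gives, for any finite measure $\mu$ on $Q$,
$$\sum_j\Big|\int\Pi1_{Q_j}\,d\mu\Big|^2\le h^c\sum_{\xi\in\Xi}|\hat\mu(\xi)|^2.\tag{10}$$
For a point mass, the right side is at most $CR^{5c}$. For length measure on a segment parallel to $u\in\mathcal U_s$, we have $|\hat\mu(\xi)|\le C/(1+|\langle\xi,u/|u|\rangle|)$. Summing over slabs bounds the right side by
$$\frac{Ch^c\Omega^{c-1}}{\max(1,h/|u|^2)}\le CR^{5c}|u|^2 .$$
Since $\beta^2R^{5c}\le R^{-2}$, Hoeffding's inequality shows that each event $|p_\alpha(y)|>1/4$ or $|\int_\Sigma p_\alpha|>|u|/4$ has probability at most $2e^{-R^2/C}$.

Each $p_\alpha$ is a trigonometric polynomial of degree at most $\Omega$ and $L^2$ norm at most one. Its values and gradient are thus bounded by $h^{-C}$. As $|u|\ge h$, it suffices to check nets of polynomially many points and segments. A union bound proves the claim.

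**Step 4: attaining the norm exactly.** Let $N(a)$ be the value of $\|P_p\|_*$ for (9), with the remaining components zero. Draw the coefficients independently from $\mu_\theta$. By (8) and centering,
$$\mathbb E\Big\|\sum_ja_{\alpha j}(1_{Q_j}-\Pi1_{Q_j})\Big\|_2^2\le CR^{-5}.$$
Proposition 1(a) and (4) then give
$$|\mathbb E_\theta N-\eta e(\theta)|\le C\eta R^{-5/2}=o(\tau).$$
Put $\zeta=RK^{-1/2}$, so that $\eta\zeta=o(\tau)$. By (5) and continuity, there is $\theta_{s\nu}\in[0,\pi/R]$ with $\mathbb E_{\theta_{s\nu}}N=T_{s\nu}-\eta\zeta$. We use this value of $\theta$.

The function $N$ is a seminorm, and Proposition 1(a) gives $N(a)\le C\eta K^{-1/2}|a|$. Talagrand's inequality states that a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/C}$ (Tao, 2012, Theorem 2.1.13). Therefore
$$r=(T_{s\nu}-N(a))/\eta$$
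lies in $[0,2\zeta]$ except with negligible probability. Clip $r$ to this interval. With independent random signs $\epsilon_{\alpha j}$, complete the pattern by
$$p_\alpha=\beta r\sum_j\epsilon_{\alpha j}1_{Q_j},\qquad\alpha>A/2.\tag{11}$$
By (4) and additivity, condition 3 holds unless clipping occurred. The segment integrals of (11) are at most $CRh^{q/2}\le h$, because $q\ge3$.

If the main pattern (9) exceeds one in absolute value, replace it by zero, so that (3) always defines a distribution. Perform this construction independently for all $s$. Under either value of $\nu$, all patterns are admissible except with negligible probability.

**Step 5: indistinguishability.** Suppose that $n'\le h^{-q}$ responses are drawn from each $F_s$. We show that the laws of the data under $\nu=0$ and $\nu=1$ are at total variation distance $o(1)$.

With $F^0=F_{f_s,0}$, and unless the main pattern was replaced, write
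$$dF_s=\Big(1+\sum_{l=1}^Ka_lV_l+r\sum_{l=1}^K\epsilon_lV_l'\Big)dF^0 .$$
All $V_l$ and $V_l'$ have mean zero under $F^0$. Their second moments are at most $C\beta^2h^q\le1/(2n')$. They are bounded by $1/2$, using (10) for $V_l$ in the Euclidean case. The $V'_l$ have disjoint supports, on which all $V_l$ vanish.

We first delete (11), by the second moment argument for random signs (see Paninski, 2008). Conditionally on $a$, the $\chi^2$ divergence of the sample with (11) from the sample without it satisfies
$$1+\chi^2=\mathbb E\Big(1+r^2\sum_l\epsilon_l\epsilon'_l\int V_l'^2\,dF^0\Big)^{n'}\le(\cosh r^2)^K\le e^{8R^4/K},$$
where $\epsilon'$ is an independent copy of $\epsilon$. The product over $s$ tends to one, since $M\le Ch^{-k}$ and $k<q$. Deleting (11) therefore changes each law by $o(1)$.

Next, change the laws of the $MK$ coefficients from $\mu_{\theta_{s0}}$ to $\mu_{\theta_{s1}}$ one at a time. When changing $a_l$, condition on the other coefficients, and put $dF'=(1+\sum_{l'\ne l}a_{l'}V_{l'})\,dF^0$. By Step 3 with $a_l=0$, we have $|dF'/dF^0-1|\le1/2$ except with negligible probability. On this event no replacement occurs, and a response has law $(1+a_lV)\,dF'$, where $\int V\,dF'=0$ and $n'\int V^2dF'\le1$. Expand
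$$\prod_{i=1}^{n'}\{1+a_lV(z_i)\}=\sum_ja_l^jX_j .$$
The $X_j$ are orthogonal under $(F')^{\otimes n'}$, with squared norms $\binom{n'}j(\int V^2dF')^j\le1/j!$. The two laws of $a_l$ have equal moments below order $R$. The two mixture densities thus differ in $L^2$ by at most $2(\sum_{j\ge R}1/j!)^{1/2}$, which is negligible. Summing over the $MK\le h^{-C}$ changes proves the assertion. It remains true after conditioning both priors on admissibility.

**Step 6: choice of parameters.** We may assume $\rho_\kappa\ge n^{-1/2}$, since otherwise Step 7 suffices. Take $h\asymp\rho_\kappa(\log n)^{-3c}$, so that $R\asymp\log n$. Let $G$ be the largest integer satisfying (6) and $2M\le m$. It exists for large $n$ because $m\ge2^c$.

List each $F_s$ exactly $\lfloor m/(2M)\rfloor$ times, which fills between a quarter and a half of the $m$ positions. Fill the others with $F_\circ$, which does not depend on $\nu$. Each $F_s$ then receives
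$$n'\le C\max\{n,\ mnR^{3ck}h^\kappa\}\le h^{-q}$$
responses for large $n$, since $n\rho_\kappa^q\le1$ and $mn\rho_\kappa^{q+\kappa}\le1$.

We check membership in $\mathcal M$. For a unit vector $v=(v',v_c)$, the standard deviation of $\langle v,f_s\rangle$ over $\mathcal S$ is at least $|v'|/\sqrt3-|v_c|$. Its mean differs from $\langle v,o_\nu\rangle$ by at least $(b-1)|v_c|$. One of these numbers exceeds $1/4$, so the centered configuration has covariance bounded below by a positive constant. The points $f_s$ lie on $2^{c-1-k}$ Lipschitz images of $[-1,1]^k$, and all the distributions are supported in a fixed ball. Shrinking $\mathbb R^q$ by a constant factor now gives Assumptions 1–3 for small enough $\lambda$.

For any collection of disjoint pairs of indices, the triangle and Cauchy–Schwarz inequalities give
$$\sum_{(i,j)}\big||\hat\Psi_i-\hat\Psi_j|-\Delta_{ij}\big|\le m\,\ell(\hat\Psi,\Psi).\tag{12}$$
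Pair each copy of an $F_s$ with its own copy of $F_\circ$. By (7) and (12), the losses of any estimate against the two mirrors sum to at least $\tau/C$. By Step 5, some admissible family therefore has loss at least $\tau/(2C)$ with probability at least $1/3$. Since $\tau\asymp\rho_\kappa(\log n)^{-6c-2}$, this gives the first term.

**Step 7: the parametric term.** Take Gaussian distributions with covariance $\sigma_0^2I_q$, for a small constant $\sigma_0$. Their Wasserstein distances equal the distances between their means. Distribute the means as evenly as possible among $0,\sigma_0e_1,\dots,\sigma_0e_c$. Move each mean at $\sigma_0e_1$ by $\sigma_0n^{-1/2}e_1$, independently with probability $1/2$. All resulting families lie in $\mathcal M$ for small $\lambda$.

Any test of whether a given mean was moved errs with probability at least $\mathbb P\{\mathcal N(0,1)>1/2\}$. Pair $\lfloor m/(c+1)\rfloor$ of these indices with indices of mean $0$. Then (12) bounds the Bayes risk below by $n^{-1/2}/C$. ∎

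### A.3 Proof of Theorem 2

**Step 1: pooled samples.** For a fixed nonempty $S\subset[m]$, put $F_S=|S|^{-1}\sum_{l\in S}F_l$ and $e_S=W_1(\hat F_S,F_S)$. Let $Y_0=(-1,1]^q$ and $Y_a=(-2^a,2^a]^q\setminus(-2^{a-1},2^{a-1}]^q$ for $a\ge1$. Lemmas 5 and 6 of Fournier and Guillin (2015) give partitions $\mathcal P_{a,l}$ of $Y_a$ into at most $2^{ql}$ sets such that, for all distributions $F$ and $F'$,
$$W_1(F,F')\le C\sum_{a,l\ge0}2^{a-l}\sum_{E\in\mathcal P_{a,l}}|F(E)-F'(E)|.$$
By independence, $\operatorname{Var}\hat F_S(E)\le CF_S(E)/(n|S|)$. For the pair $(\hat F_S,F_S)$, the inner sum therefore has $L^2$ norm at most
$$CF_S(Y_a)^{1/2}\min\{1,\ 2^{ql/2}(n|S|)^{-1/2}\}.$$
Summing, with $q>2$ and Assumption 1, gives
$$\mathbb Ee_S^2\le C(n|S|)^{-2/q}.\tag{13}$$

**Step 2: potentials for a good configuration.** Fix $g^*\in\mathcal N^m$ with $|g_i^*-f_i|\le\varepsilon$ for all $i$, and omit the superscript $g^*$ in this step and the next. We claim that
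$$\int\phi_{ij}\,d(F_i-F_j)\ge\Delta_{ij}-30\varepsilon-2(e_{S_{ij}}+e_{S_{ji}}).\tag{14}$$
If $g_i^*=g_j^*$, then $\Delta_{ij}\le2\varepsilon$ and the claim is immediate.

Otherwise, write $S=S_{ij}$ and $S'=S_{ji}$, and let $t_l$ be the coordinate of $g_l^*$ in the direction of $g_i^*-g_j^*$. For $l,l'\in S\cup S'$, we have $\big|\Delta_{ll'}-|t_l-t_{l'}|\big|\le4\varepsilon$. For any 1-Lipschitz $\phi$, the numbers $r_l=t_l-\int\phi\,dF_l$ consequently satisfy
$$r_l\ge r_{l'}-6\varepsilon\quad\text{whenever }t_l\ge t_{l'}-\varepsilon.\tag{15}$$

First let $\phi$ be a potential for the two indices in $S\cup S'$ with the largest and smallest $t_l$. Their values of $r_l$ differ by at most $4\varepsilon$, so by (15) any two values differ by at most $16\varepsilon$. With bars denoting averages, it follows that
$$W_1(F_S,F_{S'})\ge\bar t_S-\bar t_{S'}-16\varepsilon .$$
Now take $\phi=\phi_{ij}$. It attains $W_1(F_S,F_{S'})$ to within $2(e_S+e_{S'})$, so $\bar r_S-\bar r_{S'}\le16\varepsilon+2(e_S+e_{S'})$. We have $t_l\ge t_i-\varepsilon$ on $S$ and $t_l\le t_j+\varepsilon$ on $S'$. Hence (15) gives $r_i-r_j\le\bar r_S-\bar r_{S'}+12\varepsilon$. Since $t_i-t_j\ge\Delta_{ij}-2\varepsilon$, this proves (14).

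**Step 3: most pools are large.** Fix $j$. Partition the unit sphere into at most $C\varepsilon^{1-c}$ sets of diameter at most $\varepsilon/(2D)$. Group the indices $i$ by the direction of $g_i^*-g_j^*$, with one extra group for $g_i^*=g_j^*$. If $l$ is in the group of $i$ and $|g_l^*-g_j^*|\ge|g_i^*-g_j^*|$, then $l\in S_{ij}$. Within each group, the sizes $|S_{ij}|$ are therefore at least $1,2,3,\dots$ in some order.

The same holds if we group indices by the value of $g_i^*$, which gives at most $C\varepsilon^{-d}$ groups by Assumption 3. Choose the grouping with at most $C\varepsilon^{-k}$ groups, of sizes $m_1,m_2,\dots$. By concavity,
$$\frac1m\sum_i|S_{ij}|^{-2/q}\le\frac Cm\sum_am_a^{1-2/q}\le C(m\varepsilon^k)^{-2/q}.$$
The left side is also at most one. With (13) and $\varepsilon\ge\rho_k$, we obtain
$$\frac1{m^2}\sum_{i,j}\mathbb Ee_{S_{ij}}^2\le C\{n\max(1,m\varepsilon^k)\}^{-2/q}\le C\varepsilon^2.\tag{16}$$

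**Step 4: selection.** Condition on the first halves of the samples. For each $g$, there are at most $|\mathcal N|^2$ distinct potentials $\phi^g_{ab}$. Put
$$E_i^g=\max_{a,b}\Big|\int\phi^g_{ab}\,d(\hat F_i'-F_i)\Big|.$$
By Assumption 1, centered 1-Lipschitz functions of a response are uniformly sub-Gaussian. Thus $\mathbb E\exp\{n(E_i^g)^2/C\}\le2|\mathcal N|^2$. The $E_i^g$ are conditionally independent over $i$, and $|\mathcal N|\le Cn^{c/2}$. Jensen's inequality gives
$$\mathbb E\max_g\sum_i(E_i^g)^2\le\frac Cn\log\{|\mathcal N|^m(2|\mathcal N|^2)^m\}\le\frac{Cm\log n}{n}.\tag{17}$$

Let $U_1=\max_g\|(\hat\Delta^g-\Delta)_+\|_F$ and $U_2=\|(\Delta-\hat\Delta^{g^*})_+\|_F$. Duality gives $\hat\Delta_{ij}^g\le\Delta_{ij}+E_i^g+E_j^g$. Combining this with (14), (16) and (17),
$$\mathbb E(U_1+U_2)\le Cm\{\varepsilon+\sqrt{\log n/n}\}.$$
The selection criterion at $g^*$ is at most $U_1+U_2$, and hence $\|(\hat\Delta^{g^*}-\hat\Delta^{\hat g})_+\|_F\le U_1+U_2$. It follows that $\|\hat\Delta^{\hat g}-\Delta\|_F\le2(U_1+U_2)$. Symmetrizing and clipping do not increase this error. Call the resulting matrix $\hat\Delta$.

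**Step 5: classical scaling.** Let $\mathbf H$ be the centering matrix, and put $\hat{\mathbf B}=-\frac12\mathbf H\hat\Delta^{\odot2}\mathbf H$ and $\mathbf B=\Psi\Psi^\top$. For the CMDS output, $\hat\Psi\hat\Psi^\top$ is a nearest positive semidefinite matrix of rank at most $c$ to $\hat{\mathbf B}$. Therefore
$$\|\hat\Psi\hat\Psi^\top-\mathbf B\|_F\le2\|\hat{\mathbf B}-\mathbf B\|_F\le2D\|\hat\Delta-\Delta\|_F.$$
Lemma 5.4 of Tu et al. (2016) states that
$$\min_W\|\hat\Psi W-\Psi\|_F^2\le\frac{\|\hat\Psi\hat\Psi^\top-\Psi\Psi^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(\Psi^\top\Psi)}.$$
Assumption 2 now yields
$$\ell(\hat\Psi,\Psi)\le C\|\hat\Delta-\Delta\|_F/m,\tag{18}$$
and Step 4 completes the proof. ∎

### A.4 Proof of Corollary 1

The lower bound is Step 6 of Section A.2, since $\rho_\kappa=n^{-1/q}$.

For the upper bound, use the full samples, let $\hat\Delta$ be the matrix of empirical distances, and put $\delta=\max_{i,j}|\hat\Delta_{ij}-\Delta_{ij}|$. Replacing a response $z$ by $z'$ changes $W_1(\hat F_i,F_i)$ by at most $C|z-z'|/n$. By the Efron–Stein inequality, its variance is at most $C/n$. Together with (13), this gives
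$$\mathbb E\delta\le C(n^{-1/q}+\sqrt{m/n})\le Cn^{-1/q},$$
where we used $m\le n^{\kappa/q}$ and $\kappa\le q-2$.

It remains to bound the $2\to\infty$ error by $C\delta$ when $\delta$ is below a small constant. The entries of $\mathbf E=\hat{\mathbf B}-\mathbf B$ are then at most $C\delta$ in absolute value. By Weyl's inequality, the diagonal matrix $\hat\Lambda$ of the top $c$ eigenvalues of $\hat{\mathbf B}$ is at least $(\lambda m/2)I$. Write
$$\hat\Psi=\hat{\mathbf B}\hat\Psi\hat\Lambda^{-1}=\Psi\mathbf A+\mathbf E\hat\Psi\hat\Lambda^{-1},\qquad\mathbf A=\Psi^\top\hat\Psi\hat\Lambda^{-1}.$$
Each row of $\mathbf E\hat\Psi\hat\Lambda^{-1}$ has norm at most $C\delta$, since $\|\hat\Psi\hat\Lambda^{-1}\|\le Cm^{-1/2}$. By (18), applied with $D+1$ in place of $D$, some orthogonal $W$ has $\|\hat\Psi W-\Psi\|_F\le C\sqrt m\,\delta$. Hence $\|\Psi(\mathbf AW-I)\|_F\le C\sqrt m\,\delta$, and Assumption 2 gives $\|\mathbf AW-I\|\le C\delta$. The rows of $\Psi$ have norm at most $D$, so $\|\hat\Psi W-\Psi\|_{2\to\infty}\le C\delta$. ∎
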